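# Two Symmetrized ADMM Variants Can Be Quadratically Slower than Randomly Permuted ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-block ADMM with a cyclic order may diverge. Three standard remedies are the symmetric Gauss–Seidel order (sGS), Gaussian back substitution (GBS) and random permutation (RP). Xiao, Xiao and Sun found in experiments with $n$ blocks that the first two can be about $n^2$ times slower than the third, and they suspected that the gap is never larger. We show that the gap is unbounded, already for $n=3$.

We study equality-constrained convex quadratic programs with scalar blocks. Complexity is measured by $\tau=1/(1-\rho)$, where $\rho$ is the asymptotic root-mean-square rate. For every $n\ge3$ we construct separable problems on which $\tau_{\rm RP}$ is finite and arbitrarily large, while sGS-ADMM and GBS-ADMM have complexity $\Omega(n^4\tau_{\rm RP}^2)$ for every penalty parameter and every step size in $(0,1]$. With eleven blocks, a quadratic slowdown holds for all orderings at once. We also prove matching upper bounds $O(n^4\tau_{\rm RP}^2)$ at a common penalty parameter. These hold for sGS-ADMM with unit step, and for GBS-ADMM with a separable objective and a fixed step in $(0,1)$.

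## 1 Introduction

The update order can change the speed of a block decomposition method by a large factor. We ask how large this factor can be for the alternating direction method of multipliers (ADMM).

### 1.1 Background of Multi-block ADMM

Cyclic ADMM can diverge with three blocks [3]. GBS-ADMM [4] follows each cyclic pass with a triangular correction. sGS-ADMM [5, 6] follows it with a pass in the reverse order. RP-ADMM [7] draws a new permutation in each epoch. Its expected iterates converge for linear systems [7] and for convex quadratic programs [8].

The corresponding coordinate descent (CD) methods are better understood. Sun and Ye [2] proved that cyclic CD can be of order $n^2$ times slower than randomized CD. Xiao, Xiao and Sun [1] proved the same for sGS-CD and GBS-CD. Lee and Wright [9] showed that random permutations avoid the slowdown on the Sun–Ye example. Li and Sun [10] recently proved that randomly permuted CD matches the worst-case complexity of randomized CD on smooth strongly convex functions.

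### 1.2 Motivation

For ADMM, the comparison in [1] is numerical. The largest gap observed there is close to $n^2$, and the last remark of [1, Section 7.3] suggests that the gap is at most $O(n^2)$. If so, a symmetrized order would cost no more in ADMM than in CD. We know of no earlier proof of this bound or counterexample to it.

A counterexample must control the actual iterates of RP-ADMM. Fast convergence of their expectation would not show that the algorithm is fast.

### 1.3 Main Contributions

All results concern equality-constrained convex quadratic programs with scalar blocks.

- **The gap is unbounded.** Consider
$$
\min\ \frac{\varepsilon}{2}x_3^2\quad\text{s.t.}\quad
\begin{bmatrix}1&1&1\\2\varepsilon&-\varepsilon&-\varepsilon\\ \varepsilon&\varepsilon&-2\varepsilon\end{bmatrix}x=0. \tag{1}
$$
As $\varepsilon\to0$, RP-ADMM halves its root-mean-square error in $O(1/\varepsilon)$ epochs. From a worst-case start, both symmetrized methods need $\Omega(1/\varepsilon^2)$ epochs, for every penalty and every step size in $(0,1]$.
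- **The worst case is $\Theta(n^4\tau_{\rm RP}^2)$.** For asymptotic rates, we prove upper and lower bounds of this order. The upper bounds use a common penalty. They assume unit step for sGS, and a separable objective and fixed step in $(0,1)$ for GBS.
- **Reordering does not remove the slowdown.** One family with eleven blocks gives a quadratic slowdown under every fixed ordering.
- **The comparison can reverse.** When $A^TA$ is the worst-case matrix of [1, 2], one small quadratic term makes RP-ADMM at least quadratically slower than sGS-ADMM.

### 1.4 Notation and Outline

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. A superscript $+$ marks the value after one epoch.

**Outline.** Section 2 defines the algorithms, and Section 3 states the results. Section 4 reduces the analysis to an eigenvector condition. Section 5 builds the examples, and Section 6 discusses their scope. The upper bounds are proved in Appendix A.

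## 2 Three ADMM Algorithms

Consider
$$
\min_{x\in\mathbb R^n} f(x)=\tfrac12x^THx+g^Tx\quad\text{s.t.}\quad Ax=b. \tag{2}
$$
Throughout, $H\succeq0$, the matrix $A\in\mathbb R^{p\times n}$ has full row rank, and $H+A^TA\succ0$. The primal–dual solution is then unique. A *pass* minimizes
$$
f(x)-\lambda^T(Ax-b)+\tfrac\sigma2\|Ax-b\|^2
$$
exactly over each coordinate in turn. A step size $\beta$ means that the multiplier step is $\beta\sigma$.

By translation we take $g=0$ and $b=0$, so $u=(x,\lambda)$ is the error. Replacing $(H,\lambda)$ by $(H/\sigma,\lambda/\sigma)$ reduces any penalty to $\sigma=1$. After this reduction, put
$$
G=A^TA,\qquad S=H+G=L+D_S+L^T,
$$
where $D_S$ is diagonal and $L$ is strictly lower triangular.

### 2.1 Update Matrices

RP-ADMM and sGS-ADMM have the form
$$
x^+=x-W(Sx-A^T\lambda),\qquad \lambda^+=\lambda-\beta Ax^+. \tag{3}
$$

**RP-ADMM** makes one pass in a fresh uniformly random order $\pi$, and always uses $\beta=1$. Here $W=S_\pi^{-1}$, where $S_\pi$ keeps the entries $S_{ij}$ for which $j$ is no later than $i$ in $\pi$.

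**sGS-ADMM** uses the order $1,\dots,n,\dots,1$ without extra proximal terms, as in [1]. Composing the two passes gives
$$
W=(D_S+L)^{-T}D_S(D_S+L)^{-1}=(S+E)^{-1},\qquad E=LD_S^{-1}L^T.
$$

**GBS-ADMM** is considered in the setting of [4]: $H$ is diagonal and $A$ has no zero column. Let $D$ be the diagonal of $G$, and let $\Gamma=D+L$. An epoch is
$$
(H+\Gamma)\tilde x+L^Tx=A^T\lambda,\qquad
x^+=x-\beta\Gamma^{-T}D(x-\tilde x),\qquad
\lambda^+=\lambda-\beta A\tilde x. \tag{4}
$$
In [1], the first row of $\Gamma^{-T}D$ is replaced by $e_1^T$. This does not change the spectrum. In both versions, $x_1$ affects no other variable and contributes the eigenvalue $1-\beta$.

For each method, define
$$
\rho=\sup_{u^0}\limsup_{k\to\infty}\big(\mathbb E\|u^k\|^2\big)^{1/(2k)},\qquad \tau=\frac1{1-\rho},
$$
with $\tau=\infty$ if $\rho\ge1$. For a deterministic method, $\rho$ is the spectral radius of the update matrix. Up to a constant, an epoch of each method costs one pass.

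### 2.2 Basic Properties

The next lemma collects facts that are essentially known. Its three parts follow [7], [6] and [4], respectively.

**Lemma 2.1.** Let $\beta\in(0,1]$.

1. The matrix $\bar W=\mathbb E S_\pi^{-1}$ is symmetric, and $0\prec\bar W\preceq2D_S^{-1}$. The expected update matrix $\bar T$ of RP-ADMM has spectral radius at most $\rho_{\rm RP}$. If $v\ne0$, $Hv=0$ and $\bar WSv=mv$, then $\tau_{\rm RP}\ge1/m$.
2. For sGS-ADMM, $W\preceq4D_S^{-1}$, and the quantity $x^TEx+\|\lambda\|^2/\beta$ does not increase.
3. For GBS-ADMM, put $\Delta=x-\tilde x$. Each epoch decreases $\|D^{-1/2}\Gamma^Tx\|^2+\|\lambda\|^2$ by at least $\beta(1-\beta)(\tilde x^TS\tilde x+\Delta^TD\Delta)$.

*Proof.* Since $S_\pi+S_\pi^T=S+D_S\succ D_S$, the matrix $S_\pi^{-1}$ has positive definite symmetric part, and $\|D_S^{1/2}S_\pi^{-1}D_S^{1/2}\|\le2$. Reversing $\pi$ transposes $S_\pi$. These facts give the claims about $\bar W$ and $W$.

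The bound on $\bar T$ follows from $\mathbb Eu^k=\bar T^ku^0$ and Jensen's inequality. For $v$ as in part 1, the plane spanned by $(v,0)$ and $(0,Av)$ is invariant under $\bar T$. The restriction has determinant $1-m$, so $\rho_{\rm RP}^2\ge1-m$. This gives $\tau_{\rm RP}\ge 1/m$.

For part 2, rewrite (3) as $E(x^+-x)+(S-\beta G)x^+=A^T\lambda^+$. In the associated semi-inner product,
$$
\langle u^+-u,u^+\rangle=-(x^+)^T(S-\beta G)x^+\le0,
$$
and the claim follows from Cauchy–Schwarz.

For part 3, the decrease equals
$$
2\beta(\Delta^T\Gamma^Tx+\lambda^TA\tilde x)-\beta^2(\Delta^TD\Delta+\|A\tilde x\|^2).
$$
Substituting $A^T\lambda=S\tilde x+L^T\Delta$ turns this into
$$
2\beta\tilde x^TH\tilde x+\beta\|Ax\|^2+\beta(1-\beta)(\Delta^TD\Delta+\|A\tilde x\|^2).\qquad\square
$$

## 3 Main Results: Upper Bounds and Lower Bounds

Table 1 summarizes the comparison. The assumptions are in the statements below it.

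**Table 1.** Complexity in terms of $\tau=\tau_{\rm RP}$.

| | sGS-ADMM | GBS-ADMM |
|---|---|---|
| Upper bound when $H=0$ | $8n^2\tau$ | $14n^2\tau/(\beta(1-\beta))$ |
| Upper bound | $24n^4\tau^2$ | $42n^4\tau^2/(\beta(1-\beta))$ |
| Lower bound | $c_0n^4\tau^2$ | $c_0n^4\tau^2$ |

Thus the $O(n^2)$ gap suggested in [1] is a valid bound when $H=0$. A single quadratic term in the objective is enough to break it.

**Proposition 3.1 (Upper bound of sGS-ADMM).** Run sGS-ADMM with $\beta=1$ and RP-ADMM on (2), with the same penalty. Then
$$
\tau_{\rm sGS}\le24n^4\tau_{\rm RP}^2.
$$
If $H=0$, then $\tau_{\rm sGS}\le8n^2\tau_{\rm RP}$.

**Proposition 3.2 (Upper bound of GBS-ADMM).** Suppose that $H$ is diagonal and $A$ has no zero column. Run GBS-ADMM with $\beta\in(0,1)$ and RP-ADMM on (2), with the same penalty. Then
$$
\beta(1-\beta)\tau_{\rm GBS}\le42n^4\tau_{\rm RP}^2.
$$
If $H=0$, then $\beta(1-\beta)\tau_{\rm GBS}\le14n^2\tau_{\rm RP}$.

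**Theorem 3.1 (Lower bound of both methods).** There is an absolute constant $c_0>0$ with the following property. For every $n\ge3$ there is a family of problems (2), indexed by all sufficiently small $\varepsilon>0$, with $A$ square and objective a multiple of $x_n^2$, such that:

1. RP-ADMM with $\sigma=1$ satisfies
$$
\mathbb E\|u^k\|^2\le C(1-\alpha\varepsilon)^k\|u^0\|^2\quad\text{for all }k\text{ and }u^0, \tag{5}
$$
where $C,\alpha>0$ do not depend on $\varepsilon$. For fixed $n$, $\tau_{\rm RP}=\Theta(1/\varepsilon)$.
2. For every $\sigma>0$ and $\beta\in(0,1]$ used by the symmetrized methods,
$$
\min\{\tau_{\rm sGS},\tau_{\rm GBS}\}\ge c_0n^4\tau_{\rm RP}^2.
$$

**Theorem 3.2 (Lower bound for all orderings).** There are a constant $c_1>0$ and a family of separable problems (2) with $n=11$ such that the following holds for small $\varepsilon$. RP-ADMM with $\sigma=1$ satisfies (5), whereas
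$$
\min\{\tau_{\rm sGS},\tau_{\rm GBS}\}\ge c_1/\varepsilon^2
$$
for every ordering of the variables, every $\sigma>0$ and every $\beta\in(0,1]$.

**Theorem 3.3 (Lower bound of RP-ADMM).** Fix $n\ge3$, and let $f(x)=\varepsilon x_n^2/2$. Let $A$ be square with
$$
A^TA=(1-\varepsilon^2/n)\mathbf 1\mathbf 1^T+\varepsilon^2I.
$$
For small $\varepsilon$, sGS-ADMM with $\sigma=\beta=1$ has $\tau_{\rm sGS}=O(1/\varepsilon)$. RP-ADMM has $\tau_{\rm RP}\ge1/(2\varepsilon^2)$ for every penalty.

**Remark 3.1.** An update matrix $T$ satisfies $\|T^k\|\ge\rho^k$ in every induced norm, and $C$ in (5) is independent of $\varepsilon$. The separation between $1/\varepsilon$ and $1/\varepsilon^2$ in Theorems 3.1 and 3.2 therefore holds at any fixed relative accuracy. The factor $n^4$ concerns asymptotic rates only, since $C$ may depend on $n$.

## 4 Limiting Update Matrices

**Idea: an oscillation that the objective does not damp.** When $A$ has singular values of order $\varepsilon$, the primal and dual errors oscillate with frequency of order $\varepsilon$. The penalty damps them at a rate of order $\varepsilon^2$. An objective of size $\varepsilon$ can damp them at a rate of order $\varepsilon$, provided every mode moves a variable that appears in the objective. The update order determines the modes, so it can decide which rate occurs.

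**A family of problems.** Partition $\{1,\dots,n\}$ into groups, and let the rows of $A_0$ be their indicator vectors. Let $\mathcal N=\ker A_0$, with orthogonal projector $\Pi$. Choose:

- a matrix $K=B^TB$ with range $\mathcal N$, where $B$ has full row rank;
- a diagonal $H_0\succeq0$ with at least one zero diagonal entry in each group.

We study
$$
\min\ \tfrac\varepsilon2x^TH_0x\quad\text{s.t.}\quad A_0x=0,\quad\varepsilon Bx=0. \tag{6}
$$
The constraint matrix is square and nonsingular. We have $G=G_0+\varepsilon^2K$, where $G_0=A_0^TA_0=L_0+I+L_0^T$ and $L_0$ is strictly lower triangular. Put $\Gamma_0=I+L_0$.

Define two matrices, group by group. On a group of size $\ell$:

- $\Lambda_R$ is $(1+1/\ell)(I-\mathbf 1\mathbf 1^T/\ell)$;
- $\Lambda_P$ is the Laplacian of the path through the group in increasing order.

Both have range $\mathcal N$ and are positive definite there. Their inverses are taken on $\mathcal N$.

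On one group, with $e_1$ denoting its first index, $\Gamma_0^{-1}$ takes first differences. Hence
$$
\Gamma_0^{-T}\Gamma_0^{-1}=\Lambda_P+e_1e_1^T,\qquad \Gamma_0\Gamma_0^Te_1=\mathbf 1. \tag{7}
$$
Together with $\Gamma_0\Gamma_0^T=G_0+L_0L_0^T$, this gives
$$
M:=\Lambda_P^{-1}=\Pi\Gamma_0\Gamma_0^T\Pi=\Pi L_0L_0^T\Pi. \tag{8}
$$

An *undamped mode* of $\Lambda$ is a nonzero $v\in\mathcal N$ with $H_0v=0$ and $\Lambda Kv=\nu v$ for some $\nu>0$. This is the classical obstruction to stability of a partially damped linear oscillator.

**Two propositions on the convergence rate.** In this section, $\varepsilon$ is sufficiently small. The threshold and all implicit constants depend only on the groups, $B$ and $H_0$, and not on $\sigma$ or $\beta$.

**Proposition 4.1 (Fast convergence).** Let $\sigma=\beta=1$. Take $\Lambda=\Lambda_R$ for RP-ADMM and $\Lambda=\Lambda_P$ for sGS-ADMM. Let $-\alpha$ be the largest real part of a root of
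$$
\det\nolimits_{\mathcal N}\big(s^2\Lambda^{-1}+s\,\Pi H_0\Pi+K\big)=0. \tag{9}
$$
If $\Lambda$ has no undamped mode, then $\alpha>0$. Whenever $\alpha>0$, the method satisfies (5), and $\tau\le2/(\alpha\varepsilon)$.

**Proposition 4.2 (Slow convergence).** Suppose that $\Lambda_P$ has an undamped mode $v$ with eigenvalue $\nu$, and that $H_0L_0^Tv=0$. For all $\sigma>0$ and $\beta\in(0,1]$:

1. $\tau_{\rm sGS}\ge1/(2\nu\varepsilon^2)$.
2. $\tau_{\rm GBS}=\Omega(1/\varepsilon^2)$.
3. Suppose also that $A_0\Gamma_0^Tv=0$, and that $K-\nu M$ is positive semidefinite on $\mathcal N$ with kernel spanned by $v$. Then $\tau_{\rm GBS}\ge1/(2\nu\varepsilon^2)$.

### 4.1 Proof of Proposition 4.1

Let $s$ be a root of (9), with null vector $\xi$. Then
$$
s^2\xi^*\Lambda^{-1}\xi+s\,\xi^*H_0\xi+\xi^*K\xi=0.
$$
If $H_0\xi\ne0$, all three coefficients are positive, so $\operatorname{Re}s<0$. Otherwise $-s^2>0$, and the real or imaginary part of $\xi$ is an undamped mode. This proves the first claim.

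**The pass at $\varepsilon=0$.** Write $W=W_0+O(\varepsilon)$ and $\bar W_0=\mathbb EW_0$. On each group, $W_0$ maps $\mathbf 1$ to the basis vector of the index updated first. Thus $A_0W_0A_0^T=I$. It follows that $\bar\Pi=I-\bar W_0G_0$ is a projection onto $\mathcal N$, and $\bar\Pi\bar W_0A_0^T=0$.

Moreover, $\bar\Pi\bar W_0=\Lambda$. For sGS, this follows from (7). For RP, on a group of size $\ell$, we have $W_0=I-\sum e_ie_j^T$, summed over the pairs in which $i$ directly follows $j$ within the group. Each ordered pair occurs with probability $1/\ell$. So $\bar W_0=(1+1/\ell)I-\mathbf 1\mathbf 1^T/\ell$, which gives the identity.

**Slow and fast variables.** Split $\lambda=(\lambda_0,\lambda_1)$ according to (6). Make the invertible change of variables
$$
\psi=(\xi,\eta)=(\bar\Pi x,B^T\lambda_1)\in\mathcal N^2,\qquad
\varphi=(\varphi_1,\varphi_2)=(A_0x,\lambda_0),
$$
which does not depend on $\varepsilon$. Equation (3) gives
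$$
x^+=x-W_0A_0^T(\varphi_1-\varphi_2)-\varepsilon W_0(H_0\xi-\eta)+O(\varepsilon\|\varphi\|+\varepsilon^2\|\psi\|)
$$
and $\eta^+=\eta-\varepsilon Kx^+$. Define $\mathcal A(\xi,\eta)=(-\Lambda(H_0\xi-\eta),-K\xi)$. Conditionally on $u$, we obtain
$$
\begin{aligned}
\varphi^+&=(\varphi_2,0)+O(\varepsilon\|u\|),\\
\psi^+-\psi&=O(\|\varphi\|+\varepsilon\|\psi\|),\\
\mathbb E\psi^+-\psi&=\varepsilon\mathcal A\psi+O(\varepsilon\|\varphi\|+\varepsilon^2\|\psi\|).
\end{aligned} \tag{10}
$$
The first two estimates hold for every permutation.

**A Lyapunov function.** Every eigenvalue of $\mathcal A$ is a root of (9). Hence there is an inner product with $\langle\psi,\mathcal A\psi\rangle_*\le-\frac34\alpha\|\psi\|_*^2$. Put $\Phi=\|\varphi_1\|^2+4\|\varphi_2\|^2$. Expanding the squares and using (10), we find a constant $C_1>0$ such that
$$
\begin{aligned}
\mathbb E\|\psi^+\|_*^2&\le(1-\tfrac32\alpha\varepsilon+C_1\varepsilon^2)\|\psi\|_*^2+C_1\Phi,\\
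\Phi^+&\le\tfrac12\Phi+C_1\varepsilon^2(\Phi+\|\psi\|_*^2).
\end{aligned}
$$
For small $\varepsilon$, the form $V=\|\psi\|_*^2+4C_1\Phi$ therefore satisfies $\mathbb EV^+\le(1-\alpha\varepsilon)V$. It is positive definite and independent of $\varepsilon$. This proves (5), and hence $\rho\le1-\alpha\varepsilon/2$. $\square$

### 4.2 Proof of Proposition 4.2

We construct approximate eigenvectors. The following resolvent estimate then bounds the spectral radius, uniformly in $\sigma$ and $\beta$. Estimates of this kind are standard; see [11] for a sharp one on the unit circle.

**Lemma 4.1.** Let $T$ be a contraction on a complex Hilbert space of dimension $m$. Let $0<\gamma<1/2$ and $1-\gamma\le|z|\le1$. If
$$
\|Tu-zu\|<\frac{\gamma}{m5^m}\|u\|
$$
for some $u$, then the spectral radius of $T$ exceeds $1-2\gamma$.

*Proof.* Suppose that all eigenvalues satisfy $|z_j|\le1-2\gamma$. Put
$$
\mathcal B(\zeta)=\prod_{j=1}^m\frac{\zeta-z_j}{1-\bar z_j\zeta}.
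$$
Then $\mathcal B(T)=0$ by Cayley–Hamilton. On the closed unit disc, $|\mathcal B'|\le\sum_j(1+|z_j|)/(1-|z_j|)\le m/\gamma$. Also,
$$
|1-\bar z_jz|\le2(1-|z_j|)+|z-z_j|\le5|z-z_j|,
$$
so $|\mathcal B(z)|\ge5^{-m}$.

Von Neumann's inequality states that $\|h(T)\|\le\max_{|\zeta|\le1}|h(\zeta)|$ for rational $h$ without poles in the closed disc. Apply it to $h(\zeta)=(\mathcal B(\zeta)-\mathcal B(z))/(\zeta-z)$. Since $h(T)(T-z)u=-\mathcal B(z)u$, we get $5^{-m}\|u\|\le(m/\gamma)\|Tu-zu\|$, a contradiction. $\square$

After scaling out the penalty, $H=(\varepsilon/\sigma)H_0$, which may be arbitrarily large. Put $\mu=\nu\varepsilon^2$, so that $\varepsilon^2Kv=\mu Mv$. Note that $L=L_0+O(\varepsilon^2)$, $D=I+O(\varepsilon^2)$ and $D\succeq I$.

Every group contains an index at which $H_0$ vanishes. Hence there is a fixed matrix $Z$ with
$$
H_0Z=0,\qquad G_0Z=I-\Pi.
$$
For the same reason, $\Pi$ is injective on the range of $H_0$.

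**Part 1.** Set $y=v+\mu ZL_0L_0^Tv$. By (8) and $H_0L_0^Tv=0$,
$$
Hy=0,\qquad Gy=\mu L_0L_0^Tv+O(\varepsilon^4),\qquad Ey=L_0L_0^Tv+O(\varepsilon^2).
$$
The last estimate is uniform in $H$ because $\|(D+H)^{-1}\|\le1$.

Let $w$ solve $w^2+\mu w+\beta\mu(1+w)=0$, and put $z=1+w$. The two possible values of $z$ have product $1-\mu$. They are either complex conjugates or both in $(0,1)$. Thus $1-\mu\le|z|\le1$, and in either case $|w|\le\sqrt\mu$.

Take $u=(y,-\beta zAy/w)$. Since $(S+E)x^+=Ey+A^T\lambda$, we have
$$
r:=(S+E)(zy-x^+)=wEy+z\Big(1+\frac\beta w\Big)Gy
=w\Big(Ey-\frac{1-\mu}{\mu}Gy\Big)=O(\varepsilon^3).
$$
Now $u^+-zu=(-Wr,\beta AWr)$. In the seminorm of Lemma 2.1(2), its squared length is at most $r^*Wr\le4\|r\|^2$. The squared length of $u$ is at least $y^TEy=v^TMv+O(\varepsilon^2)$.

The update induces a contraction on the quotient by the kernel of this seminorm. Lemma 4.1 with $\gamma=\mu$ gives $\rho_{\rm sGS}>1-2\mu$.

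**Part 2.** Let $w$ solve $w^2+\frac32\mu w+\mu=0$. Then
$$
|w|^2=\mu,\qquad \operatorname{Re}w=-\tfrac34\mu,\qquad |1+w|^2=1-\tfrac12\mu.
$$
So $z=1+\beta w$ satisfies $1-\mu\le|z|\le1$.

For a vector $y$, define $u=(x,\lambda)$ by $x=(I+wD^{-1}\Gamma^T)^{-1}y$ and $\lambda=-Ay/w$. If the prediction $\tilde x$ were equal to $y$, then (4) would give $u^+=zu$. The prediction residual is linear in $y$:
$$
r(y):=(H+\Gamma)(y-\tilde x)=Hy+(1+1/w)Gy-wL^TD^{-1}\Gamma^Tx.
$$
Since $\|(H+\Gamma)^{-1}\|\le2$, we have $u^+-zu=O(\|r(y)\|)$.

Suppose that $y_0$ is bounded, $A_0y_0=0$ and $Hy_0=O(\varepsilon)$. Then $r(y_0)=O(\varepsilon)$. Set
$$
y=y_0-\frac{w}{1+w}Z\,r(y_0).
$$
The correction is $O(\varepsilon^2)$, and it cancels the component of the residual in $\mathcal N^\perp$. Thus $r(y)=\Pi r(y_0)+O(\varepsilon^3)$. Using $-\Pi L_0^T=\Pi\Gamma_0$, we obtain
$$
r(y)=\Pi Hy_0+(1+1/w)\varepsilon^2Ky_0+w\Pi\Gamma_0\Gamma_0^T(I-w\Gamma_0^T)y_0+O(\varepsilon^3). \tag{11}
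$$
For $y_0=v$, the equation defining $w$ reduces this to
$$
r(y)=\mu q+O(\varepsilon^3),\qquad q=\Pi\Gamma_0\Gamma_0^T(\Gamma_0^T-\tfrac12I)v.
$$
The residual is $O(\varepsilon^2)$, and $x=v+O(\varepsilon)$. Apply Lemma 4.1 in the norm of Lemma 2.1(3), with $\gamma$ a sufficiently large multiple of $\varepsilon^2$. This proves part 2.

**Part 3.** We remove the term $\mu q$. Since $\Gamma_0+\Gamma_0^T-I=G_0$,
$$
v^Tq=\tfrac12\|A_0\Gamma_0^Tv\|^2=0.
$$
Both $K-\nu M$ and $\Pi H\Pi$ are symmetric and annihilate $v$. Therefore
$$
\mathcal C=K-\nu M+w\varepsilon^{-2}\Pi H\Pi
$$
preserves the complexification of $\mathcal N\cap v^\perp$. On this space, $K-\nu M\succeq\delta I$ for some fixed $\delta>0$. Each unit vector $y'$ in it satisfies
$$
|w|\,\|\mathcal Cy'\|\ge|\operatorname{Im}(\bar w\,y'^*\mathcal Cy')|\ge\delta|\operatorname{Im}w|\ge\delta|w|/2.
$$
Hence $\mathcal Cy_1=-\nu q$ has a solution that is bounded uniformly in $H$. The equation gives $w\Pi Hy_1=O(\varepsilon^2)$. By injectivity of $\Pi$ on the range of $H_0$, also $wHy_1=O(\varepsilon^2)$.

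We may therefore use $y_0=v+wy_1$ in (11). The result is
$$
r(y)=\mu q+\varepsilon^2\mathcal Cy_1+O(\varepsilon^3)=O(\varepsilon^3).
$$
Lemma 4.1 now applies with $\gamma=\mu$. $\square$

## 5 Proof of the Lower Bounds

### 5.1 A Three-block Example

Problem (1) is an instance of (6) with one group and $H_0=e_3e_3^T$. The rows of $B$ are $(2,-1,-1)$ and $(1,1,-2)$. The space $\mathcal N\cap\ker H_0$ is spanned by $v=(1,-1,0)^T$, and
$$
Kv=(6,-3,-3)^T,\qquad \Lambda_PKv=9v,\qquad \Lambda_RKv=(8,-4,-4)^T.
$$
So $\Lambda_P$ has an undamped mode, and $\Lambda_R$ has none. Also $H_0L_0^T=0$. Proposition 4.1 gives (5) for RP-ADMM, and Proposition 4.2 gives $\tau_{\rm sGS},\tau_{\rm GBS}=\Omega(1/\varepsilon^2)$.

### 5.2 Proof of Theorem 3.1

We obtain the factor $n^4$ from two sources. The path Laplacian has eigenvalues of order $n^{-2}$. Independently, all roots of (9) for RP-ADMM can equal $-1$ while $K$ has eigenvalues of order $n^{-2}$.

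The next lemma supplies the second fact. It is a Foster partial-fraction expansion [12]. Merging all roots to maximize decay is a familiar device in optimal damping [13].

**Lemma 5.1.** For $j=1,\dots,d$, put
$$
\omega_j=\tan\frac{(2j-1)\pi}{4d},\qquad \hat c_j=\frac{\sqrt{1+\omega_j^2}}{\sqrt2\,d},\qquad \hat K=\operatorname{diag}(\omega_j^2).
$$
Then $\|\hat c\|=1$ and $\det(s^2I+2ds\,\hat c\hat c^T+\hat K)=(s+1)^{2d}$.

*Proof.* Let $P_\pm(s)=\frac12[(1+s)^{2d}\pm(1-s)^{2d}]$. At $s=i\tan t$, we have $P_-/P_+=i\tan(2dt)$. Hence $P_+=\prod_j(s^2+\omega_j^2)$, and $P_-/P_+$ has residue $(1+\omega_j^2)/(2d)$ at $\pm i\omega_j$. Therefore
$$
\frac{P_-(s)}{P_+(s)}=2ds\sum_j\frac{\hat c_j^2}{s^2+\omega_j^2}.
$$
Letting $s\to\infty$ gives $\|\hat c\|=1$. By the rank-one determinant formula, the determinant is $P_++P_-$. $\square$

First let $n$ be large, and put $d=n-2$. Use the groups $\{1,\dots,d\}$ and $\{n-1,n\}$, and take $H_0=\frac{8d}{3}e_ne_n^T$.

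An orthonormal basis of $\mathcal N$ consists of $c=(e_n-e_{n-1})/\sqrt2$ and the path eigenvectors $\chi_1,\dots,\chi_{d-1}$ on the first group, with $(\chi_j)_i\propto\cos(j\pi(i-\frac12)/d)$. In this basis, $\tilde M=\Lambda_R^{1/2}M\Lambda_R^{1/2}$ is diagonal. Its eigenvalue on $c$ is $3/4$, and its eigenvalue on $\chi_j$ is
$$
\theta_j=\frac{1+1/d}{4\sin^2(j\pi/(2d))}.
$$
For fixed $j$, we have $\theta_j\sim d^2/(j\pi)^2$. We will take
$$
\tilde K=U\hat KU^T,\qquad K=\Lambda_R^{-1/2}\tilde K\Lambda_R^{-1/2}
$$
for an isometry $U:\mathbb R^d\to\mathcal N$ with $U\hat c=c$.

**Step 1: RP-ADMM is fast.** Multiplying the matrix in (9) by $\Lambda_R^{1/2}$ on both sides gives $s^2I+2ds\,cc^T+\tilde K$. By Lemma 5.1, all roots equal $-1$, whichever such $U$ is chosen. So (5) holds with $\alpha=1$, and $\tau_{\rm RP}\le2/\varepsilon$.

**Step 2: the mode.** Let $\hat v$ be a unit vector supported on the first three coordinates and orthogonal to $\hat c$ and $\hat K\hat c$. As $d\to\infty$, these two conditions become orthogonality to $(1,1,1)$ and $(1,9,25)$. Up to sign, $\hat v\to(2,-3,1)/\sqrt{14}$. Thus
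$$
\|\hat K\hat v\|/\omega_1^2\to\sqrt{97},\qquad \hat v^T\hat K\hat v/\omega_1^2\to55/7.
$$
The angle between $\hat v$ and $\hat K\hat v$ therefore has a limit in $(0,\pi/4)$.

Let $k=2\lfloor d/4\rfloor$ and $v=\chi_2\cos t+\chi_k\sin t$. The angle between $v$ and $\tilde Mv$ is
$$
t-\arctan\big((\theta_k/\theta_2)\tan t\big).
$$
Since $\theta_k/\theta_2\to0$, for large $n$ some $t\in(0,\pi/4)$ makes the two angles equal. Fix this $t$, and define $\nu=\|\hat K\hat v\|/\|\tilde Mv\|$. Because $\|\tilde Mv\|\ge\theta_2/\sqrt2$, for large $n$ we have
$$
\nu\le14\,\omega_1^2/\theta_2\le350/n^4. \tag{12}
$$
The triples $(\hat c,\hat v,\hat K\hat v)$ and $(c,v,\nu\tilde Mv)$ now have the same Gram matrix.

**Step 3: the isometry.** Let $J=\{1,3,4,\dots,10\}$. Choose orthonormal vectors $\hat\chi_j\in\mathbb R^d$, $j\in J$, that are orthogonal to $\hat c$ and supported on the indices $i\ge(d+1)/2$. On these indices, $\omega_i\ge1$.

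The $\hat\chi_j$ are orthogonal to the first triple, and the $\chi_j$, $j\in J$, are orthogonal to the second. Hence an isometry $U$ maps the first triple to the second and each $\hat\chi_j$ to $\chi_j$. With this choice, $\tilde Kv=\nu\tilde Mv$.

**Step 4: the hypotheses of Proposition 4.2.** For $x\in\mathcal N$,
$$
\sum_{j\in J}(\chi_j^Tx)^2\le x^T\tilde Kx,\qquad \omega_1^2\|x\|^2\le x^T\tilde Kx.
$$
If also $x\perp\chi_2$, it follows that
$$
\nu x^T\tilde Mx\le\Big(\nu\theta_1+\frac{\nu\theta_{11}}{\omega_1^2}\Big)x^T\tilde Kx
\le\Big(\frac{56}{121}+o(1)\Big)x^T\tilde Kx.
$$
So $\tilde K-\nu\tilde M$ is positive definite on a hyperplane of $\mathcal N$ that does not contain its null vector $v$. It is therefore positive semidefinite, with kernel spanned by $v$. The same holds for $K-\nu M$, since $\Lambda_R$ acts on $v$ as a scalar.

The vector $v$ vanishes on the second group, so $H_0v=H_0L_0^Tv=0$. Since $2$ and $k$ are even, $v_i=v_{d+1-i}$. Therefore $\sum_i iv_i=\frac{d+1}2\sum_iv_i=0$, which is the condition $A_0\Gamma_0^Tv=0$.

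Parts 1 and 3 of Proposition 4.2, together with (12), give
$$
\min\{\tau_{\rm sGS},\tau_{\rm GBS}\}\ge\frac{n^4}{700\,\varepsilon^2}\ge\frac{n^4\tau_{\rm RP}^2}{2800}.
$$

For the finitely many remaining $n\ge3$, place $n-3$ singleton groups before the example of Section 5.1, and decrease $c_0$. In all cases, $\tau_{\rm sGS}=\Omega(1/\varepsilon^2)$ and Proposition 3.1 imply $\tau_{\rm RP}=\Omega(1/\varepsilon)$. $\square$

### 5.3 Proof of Theorem 3.2

Use four groups, of sizes $3,3,3,2$. Let $H_0$ equal $\operatorname{diag}(1,1,0)$ on the first group and zero elsewhere. Fix orthonormal coordinates on each group's part of $\mathcal N$, so that $\mathcal N=\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R$. With $a=(1,0)^T$, set
$$
K=\begin{bmatrix}2I&I&I&a\\ I&6I&0&0\\ I&0&2I&0\\ a^T&0&0&3\end{bmatrix}.
$$
The Schur complement on the first block is $\frac43I-\frac13aa^T\succ0$, so $K$ is positive definite on $\mathcal N$.

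**RP-ADMM is fast.** An undamped mode of $\Lambda_R$ must vanish on the first group. The other diagonal blocks of $\Lambda_RK$ are the distinct scalars $8$, $8/3$ and $9/2$, so the mode is supported on a single group. The first block row of the eigenvector equation then forces it to be zero. Proposition 4.1 gives (5).

**Every fixed ordering is slow.** Reordering changes the path through each group, but not its nonzero Laplacian eigenvalues. These are $1$ and $3$ for a group of size three, and $2$ for a group of size two.

Choose an eigenvector $y_2$ with eigenvalue $1$ on the second group, and an eigenvector $y_3$ with eigenvalue $3$ on the third. Three vectors in $\mathbb R^2$ are dependent, so $t_2y_2+t_3y_3+t_4a=0$ for some nonzero $(t_2,t_3,t_4)$. Put $v=(0,t_2y_2,t_3y_3,t_4)$. Then
$$
Kv=(0,6t_2y_2,2t_3y_3,3t_4),\qquad \Lambda_PKv=6v.
$$
Since $v$ vanishes on the first group, parts 1 and 2 of Proposition 4.2 apply. There are finitely many orderings, so one constant and one threshold for $\varepsilon$ serve them all. $\square$

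### 5.4 Proof of Theorem 3.3

Up to an orthogonal change of the multiplier, the problem is (6) with one group, $K=\Pi$ and $H_0=e_ne_n^T$. No eigenvector of a path Laplacian vanishes at an endpoint. Thus $\Lambda_P$ has no undamped mode, and Proposition 4.1 gives $\tau_{\rm sGS}=O(1/\varepsilon)$.

For RP-ADMM, scale out the penalty and take $v=e_1-e_2$. Then $Hv=0$ and $Sv=\varepsilon^2v$. The matrix $\bar W$ commutes with the exchange of coordinates 1 and 2, so $v$ is an eigenvector of $\bar W$. Its eigenvalue is at most $2$, because $D_S\succeq I$. Lemma 2.1(1) gives $\tau_{\rm RP}\ge1/(2\varepsilon^2)$. $\square$

## 6 Discussions and Conclusions

### 6.1 Scope of the Results

Our examples are specially built and ill-conditioned. They make no claim about typical performance. They refute the general $O(n^2)$ bound suggested in [1], but they do not decide the separate conjecture there about one particular test problem.

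We prove mean-square convergence of RP-ADMM only for the problems covered by Proposition 4.1. On a problem where $\tau_{\rm RP}=\infty$, the upper bounds as stated say nothing. We leave open whether the factor $n^4$ can hold for all orderings at once, and whether Proposition 3.2 has an analogue at $\beta=1$.

### 6.2 Conclusions

On convex quadratic programs, no function of the number of blocks bounds the gap between the two symmetrized methods and RP-ADMM. Under the assumptions of Propositions 3.1 and 3.2, with $\beta$ fixed, the worst-case values of $\tau_{\rm sGS}/\tau_{\rm RP}^2$ and $\tau_{\rm GBS}/\tau_{\rm RP}^2$ are both $\Theta(n^4)$. The quadratic slowdown comes from the multiplier: it makes the error oscillate, and the update order decides whether the objective damps every oscillation.

## Appendix A. Proofs of the Upper Bounds

All three methods are invariant under rescaling individual variables. We may therefore assume that $\sigma=1$ and $D_S=I$. Then $\|L\|^2\le\|L\|_F^2\le n^2/2$. Define
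$$
\Sigma=AS^{-1}A^T,\qquad Y=S^{-1}A^T\Sigma^{-1},\qquad X=S^{-1}-Y\Sigma Y^T.
$$
Here $0\prec\Sigma\preceq I$, $AY=I$ and $Y^TSY=\Sigma^{-1}$. The matrix $S^{1/2}XS^{1/2}$ is an orthogonal projector of rank $n-p$. Put
$$
\kappa=\max\{\|S^{-1}\|,\|Y\|^2,\|\Sigma^{-1}\|\}\ge1.
$$

Let $T$ be the update matrix of (3) with $\beta=1$ and $W=(S+E)^{-1}$, for a symmetric matrix $E$. The update reads
$$
Hx^+-A^T\lambda^+=E(x-x^+),\qquad Ax^+=\lambda-\lambda^+.
$$
Solving for $u^+$ gives
$$
T=R(I-T),\qquad R=\begin{bmatrix}XE&Y\\-Y^TE&\Sigma^{-1}-I\end{bmatrix}. \tag{13}
$$
In particular, $1$ is not an eigenvalue of $T$. The eigenvalues of $R$ are $z/(1-z)$, where $z$ runs over those of $T$.

### A.1 A Consequence of Fast RP-ADMM

**Lemma A.1.** We have $\kappa\le6n^2\tau_{\rm RP}^2$. If $H=0$, then $\kappa\le2\tau_{\rm RP}$.

*Proof.* Assume that $\tau=\tau_{\rm RP}<\infty$. Apply (13) to $\bar T$, with $E=P-S$ and $P=\bar W^{-1}\succeq I/2$. The matrix $R$ has at most $2n$ eigenvalues, each of modulus at most $\tau-1$. Taking its trace gives
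$$
\operatorname{tr}(XP)+\operatorname{tr}\Sigma^{-1}=\operatorname{tr}R+n\le n(2\tau-1). \tag{14}
$$
Taking the trace of $R^2$, and using $XSX=X$, gives
$$
2\operatorname{tr}\big(P(X+YY^T)\big)=\operatorname{tr}\big((XP)^2\big)+\operatorname{tr}\Sigma^{-2}+n-\operatorname{tr}(R^2).
$$
The eigenvalues of $XP$ and $\Sigma^{-1}$ are nonnegative. By (14), the right side is at most
$$
n^2(2\tau-1)^2+n+2n(\tau-1)^2\le6n^2\tau^2.
$$
Thus $\operatorname{tr}(X+YY^T)\le6n^2\tau^2$. This bounds $\|Y\|^2$. It also bounds $\|S^{-1}\|$, since $S^{-1}\preceq X+YY^T$. Finally, (14) bounds $\|\Sigma^{-1}\|$.

If $H=0$, then $A$ is square, $\Sigma=I$ and $YY^T=S^{-1}$. Lemma 2.1(1) gives $1/\tau\le\lambda_{\min}(\bar WS)\le2\lambda_{\min}(S)$, which proves the second claim. $\square$

### A.2 Proof of Proposition 3.1

For sGS-ADMM, $E=LL^T$. The nonzero eigenvalues of $R$ are those of
$$
\begin{bmatrix}L^TXL&L^TY\\-Y^TL&\Sigma^{-1}-I\end{bmatrix}.
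$$
Its symmetric and skew-symmetric parts show that each eigenvalue $a+ib$ satisfies $0\le a\le n^2\kappa$ and $b^2\le n^2\kappa/2$. The corresponding eigenvalue $z=(a+ib)/(1+a+ib)$ of $T$ has $|z|<1$ and
$$
\frac1{1-|z|^2}=1+\frac{a^2+b^2}{1+2a}\le1+\frac a2+b^2\le2n^2\kappa.
$$
Hence $\tau_{\rm sGS}\le4n^2\kappa$. Lemma A.1 gives both bounds. $\square$

### A.3 Proof of Proposition 3.2

Let $a^2=\tilde x^TS\tilde x$ and $b^2=\Delta^TD\Delta$, with $a,b\ge0$. We have $D\preceq I$, and the entries of $D^{-1/2}GD^{-1/2}$ have modulus at most one. Therefore
$$
\|D^{-1/2}\Gamma^Tx\|\le n\|D^{1/2}x\|\le n(\sqrt\kappa\,a+b),\qquad \|L^T\Delta\|\le nb/\sqrt2.
$$
From $\lambda=Y^T(S\tilde x+L^T\Delta)$ we get $\|\lambda\|\le\sqrt\kappa\,(a+nb/\sqrt2)$. By Cauchy–Schwarz,
$$
\|D^{-1/2}\Gamma^Tx\|^2+\|\lambda\|^2\le\tfrac72n^2\kappa\,(a^2+b^2).
$$
Lemma 2.1(3) now gives $1-\rho_{\rm GBS}^2\ge2\beta(1-\beta)/(7n^2\kappa)$. Hence $\beta(1-\beta)\tau_{\rm GBS}\le7n^2\kappa$, and Lemma A.1 gives both bounds. $\square$
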